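# The Sharp Superlinear Rate of a Safeguarded Inexact Exponential Method for Regular Delta-Convex Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case superlinear rate of a safeguarded inexact exponential method for systems $F(x)=0$ in $R^n$ whose components are differences of Lipschitz convex functions. We assume that the matrices in the Bouligand subdifferential have uniformly bounded inverses and that a global error bound holds at a unique solution. With forcing terms $\eta_k\le (k+1)^{-2/(n+1)}$, the relative residual after $k$ iterations from any starting point is at most $(Ck^{-2/(n+1)})^k$, where $C$ is explicit. No order or modulus of semismoothness is assumed. We also prove that no deterministic method using local information has a better exponent on this class. The safeguard includes a grid search, whose cost is exponential in $n$ but which is called a bounded number of times. Śmietański's original method has the same rate, with a different constant, if its iterates accumulate at the solution and the solution has no zero coordinate.

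**Keywords:** nonsmooth equation; exponential method; inexact Newton method; delta-convex mapping; superlinear rate; lower complexity bound

## 1. Introduction

We study the system

$$F(x)=0, \tag{1}$$

where $F=(f_1,\dots,f_n)^T:R^n\to R^n$ is locally Lipschitz. Equation (1) is assumed throughout to have a solution.

The exponential method replaces the additive Newton update by a multiplicative one. Chen and Li [1] introduced it for smooth scalar equations, and Śmietański [2] extended it to nonsmooth systems. His inexact version [3], called IEM below, chooses a matrix $V_k$ from the B-differential $\partial_BF(x^{(k)})$ and a vector $h^{(k)}$ with

$$\|V_kh^{(k)}+F(x^{(k)})\|\le\eta_k\|F(x^{(k)})\|,\qquad 0\le\eta_k<1. \tag{2}$$

It then sets

$$x_i^{(k+1)}=x_i^{(k)}\exp\{\alpha_kh_i^{(k)}/x_i^{(k)}\},\qquad i=1,\dots,n. \tag{3}$$

The step size $\alpha_k$ starts at $1$ and is multiplied by factors from a fixed compact subinterval of $(0,1)$ until

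$$\|F(x^{(k+1)})\|\le[1-\alpha_k\theta(1-\eta_k)]\,\|F(x^{(k)})\|, \tag{4}$$

where $\theta\in(0,1)$. The main result of [3], Theorem 2, asserts that if $\eta_k\to0$, then the iterates converge superlinearly to any limit point $x^*$ at which $F$ is BD-regular and

$$F(x)-F(x^*)-V(x-x^*)=o(\|x-x^*\|),\qquad V\in\partial_BF(x). \tag{5}$$

This is a counterpart of the classical theorems on the generalized Newton method [4–6]. It needs a correction: the limit point need not be a solution, and convergence to a solution with a zero coordinate can be merely linear (Example 1). Even after correction, it does not say how fast the ratios of successive errors tend to zero. Under (5) alone, Newton's method has no such rate (Example 2).

The known explicit rates come from a prescribed bound on the remainder in (5), such as $O(\|x-x^*\|^{1+\rho})$ [4]. Charisopoulos and Davis [7] replaced nonsingularity by an error bound, and their explicit rate also requires a remainder of this kind. The semilocal analysis of Roubal [8] works with a modulus for the remainder. For minimization problems, Alphonse et al. [9,10] obtained global non-asymptotic rates, while their superlinear statements are asymptotic. Bounds of the form $(C/k)^{ck}$ are known for quasi-Newton methods on smooth problems [11]. The closest result known to us is Radzik's analysis [12] of Newton's method for one convex equation in one unknown, which yields the rate $(C/k)^k$ when the slopes are bounded and bounded away from zero.

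Our objective is to find the exact rate in every dimension when the components of $F$ are differences of convex functions. Put $s=(n+1)/2$. We prove the following.

- For a safeguarded version of IEM, the assertion of [3] holds as stated. If $F$ is also delta-convex near $x^*$, then the error ratios are bounded by $O(\eta_k)$ plus a sequence in $\ell^s$. The same is true of IEM itself if $x^*$ is a solution without zero coordinates (Theorem 1).
- Under global Lipschitz, delta-convexity, invertibility and error bound assumptions, and with $\eta_k\le(k+1)^{-1/s}$, the safeguarded method satisfies $\|F(x^{(k)})\|\le(Ck^{-1/s})^k\|F(x^{(0)})\|$ for every starting point and every $k\ge1$ (Theorem 2).
- Conversely, for every sufficiently small positive sequence in $\ell^s$ and every deterministic method, there is such an equation on which the errors are at least a constant times the partial products of that sequence (Theorem 3). This determines the deterministic evaluation complexity in fixed dimension, including its leading constant (Corollary 1).

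If the convex functions involved are sums of terms depending on at most $d$ variables each, then $d$ replaces $n$ in the exponent.

As in the one-dimensional analysis of Dadush et al. [13], we measure progress by a Bregman distance to the solution. We show that the subgradients along the iteration form a convexly separated sequence in the sense of Artstein et al. [14]. The exponent then comes from volume estimates of the kind used in the approximation of convex bodies [15,16], and we claim no priority for the geometric Lemma 3 itself. The lower bound uses the resisting oracle technique of Nemirovsky and Yudin [17].

Section 2 collects the definitions. Section 3 contains the algorithm and the upper and lower bounds. Section 4 gives examples, including a consequence for policy iteration, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $B(x,r)$ for a closed ball. For a finite or infinite sequence $a=(a_k)$ and $s\ge1$, let $\|a\|_s=(\sum_k|a_k|^s)^{1/s}$. Let $\beta_d$ be the volume of the unit ball in $R^d$, with $\beta_0=1$. Comparison with an inscribed double cone and a circumscribed cylinder gives

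$$\tfrac2d\,\beta_{d-1}\le\beta_d\le2\beta_{d-1}. \tag{6}$$

The B-differential $\partial_BF(x)$ consists of all limits of Jacobians $JF(x_j)$ at differentiability points $x_j\to x$. The map $F$ is *BD-regular* at $x$ if all these matrices are nonsingular.

**Lemma 1** (Lemma 2.6 by Qi [5]). *If $F$ is BD-regular at $x^*$, then there is $\kappa>0$ such that every $V\in\partial_BF(x)$, with $x$ near $x^*$, is nonsingular and satisfies $\|V^{-1}\|\le\kappa$.*

Let $U\subset R^n$ be open and convex. Following Veselý and Zajíček [18], we call $F$ *delta-convex* on $U$, with *control function* $g:U\to R$, if $g+y^TF$ is convex on $U$ whenever $\|y\|\le1$.

Let $1\le d\le n$. A convex function $g$ has *type* $(d,K)$ on $U$ if $g=g_1+\dots+g_m$ with convex $g_i$, where all subgradients of $g_i$ on $U$ lie in a ball of radius $K_i$ in an affine subspace of dimension at most $d$, and $\sum_iK_i\le K$. From now on,

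$$s=\frac{d+1}{2}.$$

**Remark 1.**

(i) If $f_i=u_i-v_i$ with convex $u_i,v_i$, then $\sum_i(u_i+v_i)$ is a control function. Conversely, a control function gives the decomposition $f_i=(g+f_i)-g$.

(ii) Maps with locally Lipschitz Jacobians are locally delta-convex, and local delta-convexity is preserved by composition [19]. It is therefore preserved by sums, products, absolute values and finite maxima and minima.

(iii) Every $K$-Lipschitz convex function has type $(n,K)$. A sum of Lipschitz convex functions of at most $d$ variables each has type $(d,K)$ for some $K$.

For a fixed $x^*\in U$ and a convex $g$, define the Bregman distance

$$D_g(x)=\max_{p\in\partial g(x)}\big[g(x^*)-g(x)-p^T(x^*-x)\big]\ge0.$$

By the subdifferential sum rule, $D_{g_1+g_2}=D_{g_1}+D_{g_2}$.

**Lemma 2.** *If $g$ is a control function for $F$ on $U$, then*

$$\|F(x)-F(x^*)-V(x-x^*)\|\le D_g(x)\quad\text{for all }x\in U,\ V\in\partial_BF(x).$$

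**Proof of Lemma 2.** Suppose first that $F$ is differentiable at $x$. Take $p\in\partial g(x)$ and a unit vector $y$, and put $\phi=g+y^TF$. By convexity,

$$\phi(x^*)-\phi(x)\ge\phi'(x;x^*-x)\ge p^T(x^*-x)+y^TJF(x)(x^*-x).$$

Thus $y^T[F(x)-F(x^*)-JF(x)(x-x^*)]\le g(x^*)-g(x)-p^T(x^*-x)$. Maximize over $y$. The general case follows by passing to a limit, since $\partial g$ is locally bounded and has a closed graph. ∎

## 3. The Algorithm and Its Properties

We make two changes to IEM. The exponential is replaced by its linearization in coordinates where the relative step is not small, and a rejected step is replaced by a search that halves the residual. Both IEM and the algorithm below stop if an iterate solves Equation (1).

**Algorithm 1: Safeguarded inexact exponential method.**

Choose $x^{(0)}\in R^n$ and forcing terms $\eta_k\in[0,1)$. Given $x^{(k)}$ with $\varphi_k:=\|F(x^{(k)})\|>0$, proceed as follows.

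*Step 1.* Choose $V_k\in\partial_BF(x^{(k)})$. If it is singular, go to Step 3. Otherwise find $h^{(k)}$ satisfying (2).

*Step 2.* Form the trial point

$$\tilde x_i^{(k)}=\begin{cases}x_i^{(k)}\exp\{h_i^{(k)}/x_i^{(k)}\}&\text{if }|h_i^{(k)}|<\eta_k|x_i^{(k)}|,\\ x_i^{(k)}+h_i^{(k)}&\text{otherwise.}\end{cases} \tag{7}$$

If $\|F(\tilde x^{(k)})\|\le\varphi_k/2$, set $x^{(k+1)}=\tilde x^{(k)}$ and skip Step 3.

*Step 3.* For $m=1,2,\dots$, examine the points $x^{(k)}+(\varphi_k/m)z$ with $z\in Z^n$ and $\|z\|_\infty\le m^2$. Let $x^{(k+1)}$ be the first one with residual at most $\varphi_k/2$.

**Remark 2.**

(i) Step 3 terminates, because its grids come arbitrarily close to a solution.

(ii) The rate estimates use only that Step 3 halves the residual. Any other procedure with this effect may replace it. For example, if $x\mapsto x-F(x)$ is a contraction, a fixed number of iterations of this map suffices.

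(iii) If $\eta_k\ge1/(k+2)$, then in the setting of Theorem 1 the exponential formula is eventually used in every coordinate with $x_i^*\ne0$. This is because $h^{(k)}$ tends to zero at least geometrically.

We use one local and one global assumption.

**Assumption 1.** *On a convex neighborhood of $x^*$, there is a convex function $g$ of type $(d,K)$ such that*

$$\|F(x)-F(x^*)-V(x-x^*)\|\le D_g(x)+\omega(\|x-x^*\|)\,\|x-x^*\|$$

*for all $V\in\partial_BF(x)$, where $\omega\ge0$ and $\omega(t)\to0$ as $t\downarrow0$.*

**Assumption 2.** *The map $F$ is $L$-Lipschitz on $R^n$ and has a control function $g$ of type $(d,K)$ on $R^n$. Moreover, $F(x^*)=0$, and for all $x$ and all $V\in\partial_BF(x)$, the matrix $V$ is nonsingular and*

$$\|V^{-1}\|\le\kappa,\qquad\|x-x^*\|\le\kappa\|F(x)\|.$$

**Remark 3.**

(i) With $g=0$, Assumption 1 is exactly condition (5), so it is no more restrictive than the hypothesis of [3].

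(ii) If $F$ is delta-convex near $x^*$, then Assumption 1 holds with $d=n$ and $\omega=0$, by Lemma 2.

The next two lemmas show that $D_g(x)/\|x-x^*\|$ can be large on only a limited number of scales, whatever the directions from which $x^*$ is approached.

**Lemma 3.** *Let $p_0,\dots,p_N$ lie in the unit ball of $R^d$. For $k<N$, let $\epsilon_k$ be the distance from $p_k$ to $\operatorname{conv}\{p_{k+1},\dots,p_N\}$. Then $\|\epsilon\|_s\le200$.*

**Proof of Lemma 3.** Put $\psi_k(c)=\min_{j\ge k}\|c-p_j\|^2$. On $B(0,4)$ we have $0\le\psi_0\le\dots\le\psi_N\le25$.

If $\epsilon_k>0$, there is a unit vector $u$ with $u^T(p_k-p_j)\ge\epsilon_k$ for all $j>k$. Consider the cylinder

$$C_k=\{p_k+tu+v:\ 1\le t\le2,\ v\perp u,\ \|v\|^2\le\epsilon_k\}.$$

It has volume $\beta_{d-1}\epsilon_k^{(d-1)/2}$, and it lies in $B(0,4)$ because $\epsilon_k\le2$. For $c=p_k+tu+v\in C_k$, $j>k$ and $w=p_k-p_j$,

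$$\|c-p_j\|^2-\|c-p_k\|^2=2t\,u^Tw+\|w+v\|^2-\|v\|^2\ge\epsilon_k.$$

Hence $\psi_{k+1}-\psi_k\ge\epsilon_k$ on $C_k$. Integrating over $B(0,4)$ and summing over $k$ gives

$$\beta_{d-1}\sum_k\epsilon_k^s\le25\cdot4^d\beta_d.$$

By (6), $\sum_k\epsilon_k^s\le50\cdot4^d=12.5\cdot16^s\le200^s$. ∎

**Lemma 4.** *Let $g$ have type $(d,K)$ on $U\ni x^*$, and let $0<\mu<1$. Suppose that points $x^{(k)}\in U$ and numbers $r_k>0$ satisfy $\|x^{(k)}-x^*\|\le r_k$ and $r_{k+1}\le\mu r_k$. Then*

$$\Big\|\big(D_g(x^{(k)})/r_k\big)_k\Big\|_s\le\frac{200K}{1-\mu}. \tag{8}$$

*In particular, $D_g(x)=o(\|x-x^*\|)$.*

**Proof of Lemma 4.** By the additivity of $D_g$ and Minkowski's inequality, we may assume that $g$ has a single summand. It suffices to treat finitely many points $x^{(0)},\dots,x^{(N-1)}$. Append the point $x^{(N)}=x^*$.

Write $D_k=D_g(x^{(k)})$, and let $p_k\in\partial g(x^{(k)})$ attain the maximum that defines it. Note that $D_N=0$. The affine function

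$$x\mapsto g(x^*)-D_j+p_j^T(x-x^*)$$

lies below $g$ and agrees with it at $x^{(j)}$. Comparing the functions with indices $k$ and $j$ at $x^{(k)}$ gives

$$(p_k-p_j)^T(x^{(k)}-x^*)\ge D_k-D_j. \tag{9}$$

Let $\epsilon_k$ be the distance from $p_k$ to $\operatorname{conv}\{p_j:j>k\}$. After translation and scaling, Lemma 3 gives $\|\epsilon\|_s\le200K$. Put $M_k=\max_{j\ge k}D_j$. Convex combinations of (9) over $j>k$ show that $\epsilon_kr_k\ge D_k-M_{k+1}$. Hence $M_k\le M_{k+1}+\epsilon_kr_k$, and therefore

$$\frac{D_k}{r_k}\le\sum_{j=k}^{N-1}\mu^{j-k}\epsilon_j.$$

Minkowski's inequality proves (8).

If the last assertion failed, we could choose points $x^{(k)}\ne x^*$ whose distances $r_k$ to $x^*$ at least halve at each step, with $D_g(x^{(k)})/r_k$ bounded away from zero. This contradicts (8). ∎

We also need an estimate for one step and an estimate for products.

**Lemma 5.** *Let $\|V^{-1}\|\le\kappa$ and $\|Vh+F(x)\|\le\eta\|F(x)\|$ with $0\le\eta<1$. Put $E=\|F(x)-V(x-x^*)\|$, and form $\tilde x$ from $x$, $h$ and $\eta$ by (7). Then $\|h\|\le2\kappa\|F(x)\|$, and*

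$$\|x+h-x^*\|\le\kappa(E+\eta\|F(x)\|),\qquad\|\tilde x-x^*\|\le\kappa(E+3\eta\|F(x)\|).$$

**Proof of Lemma 5.** The first two bounds follow from $\|Vh\|\le2\|F(x)\|$ and

$$V(x+h-x^*)=[Vh+F(x)]-[F(x)-V(x-x^*)].$$

Since $|e^t-1-t|\le t^2$ for $|t|\le1$, each coordinate satisfies $|\tilde x_i-x_i-h_i|\le\eta|h_i|$. This gives the last bound. ∎

**Lemma 6.** *If $a_j,b\ge0$ and $0\le q_j\le a_j+b(j+1)^{-1/s}$, then*

$$q_0\cdots q_{k-1}\le\big[(2\|a\|_s+8b)\,k^{-1/s}\big]^k\quad\text{for all }k\ge1.$$

**Proof of Lemma 6.** We use the power mean inequality and the bound $\sum_{j=1}^kj^{-t}\le2k^{1-t}$ for $0<t\le1/2$. They give

$$(q_0\cdots q_{k-1})^{1/(2k)}\le\frac1k\sum_{j<k}\sqrt{q_j}\le\Big(\sqrt{\|a\|_s}+2\sqrt b\Big)k^{-1/(2s)}.$$

Square both sides and raise them to the power $k$. ∎

Our first theorem corrects Theorem 2 of [3] and adds a rate to it. The qualitative part follows the classical argument of [5,6]. The new information is that the sequence $a$ below belongs to $\ell^s$.

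**Theorem 1.** *Let $x^*$ be a limit point of an infinite sequence $\{x^{(k)}\}$ generated with $\eta_k\to0$. Suppose that $F$ is BD-regular at $x^*$ and satisfies Assumption 1 there, and that one of the following holds:*

*(a) the sequence is generated by Algorithm 1;*

*(b) the sequence is generated by IEM, $F(x^*)=0$, and $x^*$ has no zero coordinate.*

*Then $F(x^*)=0$ and $x^{(k)}\to x^*$ Q-superlinearly. More precisely, there are a nonnegative sequence $a\in\ell^s$ and a constant $C$ such that $e_k=\|x^{(k)}-x^*\|$ satisfies*

$$e_{k+1}\le\big[a_k+C\eta_k+C\omega(e_k)\big]e_k\quad\text{for all large }k. \tag{10}$$

*If, in addition, $\omega(t)=O(t^\rho)$ for some $\rho>0$ and $\eta_k=O(k^{-1/s})$, then $e_k\le(C'k^{-1/s})^k$ for some $C'$ and all $k\ge1$.*

**Proof of Theorem 1.** In case (a), the residual is at least halved at each iteration, so $F(x^*)=0$. By Assumption 1 and Lemma 4, condition (5) holds. Let $\kappa$ be given by Lemma 1, and let $L$ be a local Lipschitz constant of $F$. For $x$ near $x^*$, (5) gives

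$$\frac1{2\kappa}\|x-x^*\|\le\|F(x)\|\le L\|x-x^*\|. \tag{11}$$

Suppose that $x^{(k)}$ is near $x^*$. In case (a), let $\hat x$ be the trial point (7). In case (b), let $\hat x$ be the point (3) with $\alpha_k=1$. In the latter case $\|h^{(k)}\|\le2\kappa Le_k$, and the coordinates of $x^{(k)}$ are bounded away from zero, so $\hat x=x^{(k)}+h^{(k)}+O(e_k^2)$. In both cases, Lemma 5 gives

$$\|\hat x-x^*\|\le\kappa D_g(x^{(k)})+C\big[\eta_k+\omega(e_k)+e_k\big]e_k. \tag{12}$$

By (11), (12) and the last assertion of Lemma 4, there are $r>0$ and $k_0$ such that $k\ge k_0$ and $e_k\le r$ imply

$$\|\hat x-x^*\|\le e_k/2,\qquad\|F(\hat x)\|\le\min\{\tfrac12,1-\theta\}\,\|F(x^{(k)})\|.$$

(In case (a), take $\theta=1/2$.) The point $\hat x$ then passes the test in Step 2 or the test (4), respectively. Since $x^*$ is a limit point, such an index $k$ exists. By induction, all later trial points are accepted, and $e_{k+1}\le e_k/2$ from then on.

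Apply Lemma 4 to this tail with $r_k=e_k$. It shows that $a_k=\kappa D_g(x^{(k)})/e_k+Ce_k$ defines a sequence in $\ell^s$, and (12) becomes (10).

If $\omega(t)=O(t^\rho)$, then $\omega(e_k)$ decays geometrically and can be absorbed into $a_k$. So can the finitely many initial ratios $e_{k+1}/e_k$. Lemma 6 completes the proof. ∎

The main upper bound holds from the first iteration, and its constant depends only on $K$, $L$ and $\kappa$.

**Theorem 2.** *Let Assumption 2 hold, and run Algorithm 1 from any point. As long as it has not stopped,*

$$\frac{\varphi_{k+1}}{\varphi_k}\le a_k+3\kappa L\eta_k,\qquad\text{where }a_k\ge0\text{ and }\|a\|_s\le400\kappa^2LK. \tag{13}$$

*If $\eta_k\le(k+1)^{-1/s}$ for all $k$, then*

$$\|F(x^{(k)})\|\le\Big(\frac{C}{k^{2/(d+1)}}\Big)^{k}\|F(x^{(0)})\|,\qquad C=800\kappa^2LK+24\kappa L, \tag{14}$$

*for $k\ge1$. In this case Step 3 is called at most $(1600\kappa^2LK)^s+(12\kappa L)^s$ times in total. The first $k$ iterations evaluate $F$ at no more than $k+C_0$ points, where $C_0$ depends only on $n,d,K,L,\kappa$.*

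**Proof of Theorem 2.** The numbers $r_k=\kappa\varphi_k$ satisfy $\|x^{(k)}-x^*\|\le r_k$ and $r_{k+1}\le r_k/2$. Put

$$a_k=\kappa^2L\,D_g(x^{(k)})/r_k.$$

Lemma 4 gives $\|a\|_s\le400\kappa^2LK$. Every $V_k$ is nonsingular, so the trial point is always formed. By Lemmas 2 and 5,

$$\|F(\tilde x^{(k)})\|\le L\|\tilde x^{(k)}-x^*\|\le(a_k+3\kappa L\eta_k)\varphi_k. \tag{15}$$

If the trial point is accepted, its residual is $\varphi_{k+1}$. If it is rejected, then $\varphi_{k+1}\le\varphi_k/2<\|F(\tilde x^{(k)})\|$. Thus (13) holds in either case, and Lemma 6 gives (14).

By (15), a rejection requires $a_k>1/4$ or $3\kappa L\eta_k>1/4$. The first inequality holds for at most $(4\|a\|_s)^s$ indices, and the second for at most $(12\kappa L)^s$ indices.

Finally, let $m_0=\lceil\max\{\kappa,L\sqrt n\}\rceil$. The cube spanned by the grid with $m=m_0$ contains $x^*$. Some grid point is therefore within $\sqrt n\,\varphi_k/(2m_0)$ of $x^*$, and its residual is at most $\varphi_k/2$. Hence each call of Step 3 examines at most $m_0(2m_0^2+1)^n$ points. Outside Step 3, each iteration evaluates $F$ at one new point. ∎

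We now prove a converse. A *deterministic method* is any rule that produces evaluation points $y^{(0)},y^{(1)},\dots$, each determined by the germs of $F$ at the preceding points. Two maps have the same germ at $y$ if they agree on some neighborhood of $y$. Such a method may therefore use function values, entire B-differentials and any existing higher derivatives, with unlimited memory and computation. If it stops, we regard its output as its next point and repeat that point indefinitely.

**Theorem 3.** *Let $1\le d\le n$ and $0<K\le1/2$. Let $(q_k)_{k\ge0}$ be a positive sequence with $\|q\|_s\le K/(80d)$. For every deterministic method, there is a map $F$ satisfying Assumption 2 with $L=1+K$, $\kappa=1/(1-K)$ and $\|x^*\|\le1$, such that*

$$\|y^{(k)}-x^*\|\ge\tfrac18\,q_0q_1\cdots q_{k-1}\quad\text{for all }k\ge0. \tag{16}$$

**Proof of Theorem 3.** We work in $R^d$. If $d<n$, apply the construction to the first $d$ coordinates of the evaluation points and put $f_i(x)=x_i$ for $i>d$. Set

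$$\lambda=\frac K{2d},\qquad\delta_k=\frac{10q_k}{\lambda},\qquad r_0=\frac12,\qquad r_{k+1}=q_kr_k.$$

Then $\lambda\le1/4$, $q_k\le1/160$ and $\|\delta\|_s\le1/4$. Since $d^2\le2^{d+1}$,

$$\sum_k(2\delta_k)^s\le2^{-s}\le1/d. \tag{17}$$

*Construction.* Start with $P_0=B(0,1)$ and $z_{-1}=0$. When the method produces $y^{(k)}$, put $c_k=(z_{k-1}-y^{(k)})/r_k$. Let $p_k$ be a point of the compact set $P_k$ farthest from $c_k$, and define

$$z_k=z_{k-1}-r_kp_k,\qquad P_{k+1}=\{p\in P_k:\ (p_k-p)^T(p_k-c_k)\ge\delta_k\},$$

$$\ell_k(x)=\lambda p_k^T(x-z_k)-5r_{k+1}.$$

These definitions give

$$y^{(k)}-z_k=r_k(p_k-c_k). \tag{18}$$

We answer the method with the germ at $y^{(k)}$ of the map $F^{[k]}$ whose components are

$$f_i^{[k]}(x)=x_i-\max_{0\le j\le k}\{\ell_j(x)+(z_j)_i\}+\max_{0\le j\le k}\ell_j(x).$$

*The sets $P_k$ remain nonempty.* We prove by induction that $\operatorname{vol}P_k\ge\beta_d/2$. Suppose this holds up to index $k$. Since $P_k\subset B(c_k,\|p_k-c_k\|)$, we have

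$$\|p_k-c_k\|\ge1/2. \tag{19}$$

For $p\in P_k$, the inequality $\|p-c_k\|\le\|p_k-c_k\|$ is equivalent to

$$\|p-p_k\|^2\le2(p_k-p)^T(p_k-c_k).$$

Thus $P_k\setminus P_{k+1}$ lies in a cylinder with axis parallel to $p_k-c_k$, radius $\sqrt{2\delta_k}$ and height $\delta_k/\|p_k-c_k\|\le2\delta_k$. Its volume is at most $\beta_{d-1}(2\delta_k)^s$. By (17) and (6), the total volume removed so far is at most $\beta_{d-1}/d\le\beta_d/2$. This completes the induction.

*The limiting map.* Since $\|p_k\|\le1$, the points $z_k$ converge to some $x^*\in B(0,1)$, and

$$\|z_j-z_k\|\le2r_{k+1}\quad(j>k),\qquad\|x^*-z_k\|\le2r_{k+1}. \tag{20}$$

The functions

$$u_0=\sup_{j\ge0}\ell_j,\qquad u_i=\sup_{j\ge0}\{\ell_j+(z_j)_i\},\quad i=1,\dots,d,$$

are finite, convex and $\lambda$-Lipschitz. Define $f_i(x)=x_i-u_i(x)+u_0(x)$.

The function $g=\sum_{i=1}^d(u_i+u_0)$ is a control function for $F$ of type $(d,K)$. The map $x\mapsto F(x)-x$ has Lipschitz constant at most $2\lambda\sqrt d\le K$. By (20),

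$$-6r_{k+1}\le\ell_k(x^*)\le-4r_{k+1}.$$

Hence $\ell_k(x^*)$ tends to $0$ from below, and $\ell_k(x^*)+(z_k)_i$ tends to $x_i^*$ from below. It follows that $u_0(x^*)=0$, $u_i(x^*)=x_i^*$ and $F(x^*)=0$. Assumption 2 therefore holds with the stated constants.

*The answers agree with $F$.* Let $j>k$. Since $p_j\in P_{k+1}$, Equation (18) gives

$$\lambda(p_k-p_j)^T(y^{(k)}-z_k)\ge\lambda\delta_kr_k=10r_{k+1}.$$

Using (20), we obtain

$$\begin{aligned}\ell_k(y^{(k)})-\ell_j(y^{(k)})&=\lambda(p_k-p_j)^T(y^{(k)}-z_k)+\lambda p_j^T(z_j-z_k)-5r_{k+1}+5r_{j+1}\\&\ge4r_{k+1}.\end{aligned}$$

By (20) again, in each supremum defining $u_0,\dots,u_d$, the term with index $k$ exceeds all later terms at $y^{(k)}$ by at least $2r_{k+1}$. All terms are $\lambda$-Lipschitz, so $F=F^{[k]}$ near $y^{(k)}$. By induction, the method applied to $F$ produces exactly the points $y^{(k)}$.

Finally, (18)–(20) give

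$$\|y^{(k)}-x^*\|\ge r_k/2-2r_{k+1}\ge r_k/4,$$

which is (16). ∎

**Corollary 1.** *Fix $1\le d\le n$, $K>0$, $L>1$ and $\kappa>1$. Consider all maps satisfying Assumption 2 with these constants and with $\|x^*\|\le1$. Let $N(\varepsilon)$ be the least number of evaluations with which a deterministic method can guarantee an output in $B(x^*,\varepsilon)$. Then, as $\varepsilon\to0$,*

$$N(\varepsilon)=\Big(\frac{d+1}{2}+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

*Algorithm 1, with $x^{(0)}=0$ and $\eta_k\le(k+1)^{-1/s}$, attains this asymptotic bound.*

**Proof of Corollary 1.** By Theorem 2, Algorithm 1 has error at most $\kappa L(Ck^{-1/s})^k$ after $k+C_0$ evaluations.

For the converse, put $K'=\min\{K,\,1/2,\,L-1,\,1-1/\kappa\}$ and $c=K'/(160d)$. Given $k\ge1$, apply Theorem 3 with $K'$, with $q_j=ck^{-1/s}$ for $j<k$, and with a sufficiently small positive tail. It shows that $k$ evaluations leave a worst-case error of at least $\frac18(ck^{-1/s})^k$.

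The logarithms of both bounds equal $-\frac1sk\log k+O(k)$. Setting this equal to $\log\varepsilon$ and solving for $k$ gives the assertion. ∎

**Remark 4.**

(i) The forcing terms $\eta_k=1/(k+2)$ attain the optimal exponent for every $d$. Solving the Newton equations exactly does not improve it.

(ii) For each fixed $k$, the bound (16) is already realized by the piecewise affine map $F^{[k]}$. It gives the same answers as $F$ up to index $k$. For $j<k$ we have $\ell_k(z_k)-\ell_j(z_k)\ge4r_{j+1}-5r_{k+1}\ge2r_{j+1}$, so its zero is $z_k$ by (20). Moreover, $\|y^{(k)}-z_k\|\ge r_k/2$. Thus strong semismoothness, although it gives eventual quadratic convergence of Newton's method, does not improve the uniform bound.

The restriction to deterministic methods cannot be omitted in general. To see this, modify Algorithm 1 by computing $V_k$, $h^{(k)}$ and $\tilde x^{(k)}$ from the point

$$w^{(k)}=x^{(k)}+\kappa\varphi_k\xi_k$$

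instead of $x^{(k)}$. Here the $\xi_k$ are independent random vectors with density proportional to $\exp(-\|\xi\|)$. The acceptance test and Step 3 are unchanged, and all choices are measurable functions of the information available when they are made.

**Proposition 1.** *Let Assumption 2 hold, let the forcing terms be fixed with $\sum_k\eta_k\le1$, and let $0<\delta<1$. Put $C_1=\kappa^2L(1200K+6L)$. With probability at least $1-\delta$, the modified algorithm calls Step 3 at most $2C_1n/\delta$ times, and all its iterates with $k\ge1$ satisfy*

$$\varphi_k\le\Big(\frac{C_1n}{\delta k}\Big)^k\varphi_0.$$

**Proof of Proposition 1.** Let $r_k=\kappa\varphi_k$ and $t_k=\|F(\tilde x^{(k)})\|/\varphi_k$. All sums run over the iterations performed. As in (15),

$$t_k\le\kappa^2L\big[D_g(w^{(k)})/r_k+3L\eta_k(1+\|\xi_k\|)\big].$$

For fixed $\xi$, the function $t\mapsto g(x^*+t\xi)$ has type $(1,K\|\xi\|)$. Put $\Psi(r)=\mathbb E\,D_g(x^*+r\xi)/r$, where $\xi$ has the above density. Since $\mathbb E\|\xi\|=n$, Lemma 4 with $d=1$ gives $\sum_k\Psi(r_k)\le400Kn$ for every positive sequence with $r_{k+1}\le r_k/2$.

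Given the past, $(w^{(k)}-x^*)/r_k$ is a translate of $\xi_k$ by a vector of norm at most $1$. Its density is therefore at most $3$ times that of $\xi_k$, and the conditional expectation of $D_g(w^{(k)})/r_k$ is at most $3\Psi(r_k)$. Hence $\mathbb E\sum_kt_k\le C_1n$.

By Markov's inequality, $\sum_kt_k\le C_1n/\delta$ with probability at least $1-\delta$. Step 3 is called only when $t_k>1/2$, and $\varphi_{k+1}\le t_k\varphi_k$ always. The arithmetic–geometric mean inequality finishes the proof. ∎

Outside Step 3, this variant uses two evaluations per iteration. For fixed $\delta$ and $d\ge4$, it therefore needs asymptotically fewer evaluations than the deterministic optimum, with probability at least $1-\delta$.

## 4. Examples

The examples below are analytic. We report no numerical experiments.

**Example 1.** Neither extra condition in Theorem 1(b) can be dropped. Apply IEM with $n=1$, $x^{(0)}=1$ and $\eta_k=0$.

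For $F(x)=x$, the test (4) reads $e^{-\alpha}\le1-\alpha\theta$. It holds for all small $\alpha>0$, so the step sizes are bounded away from zero. The iterates $x^{(k+1)}=e^{-\alpha_k}x^{(k)}$ converge to $0$ with ratios at least $1/e$. This contradicts Theorem 2 of [3] as stated.

For $F(x)=x+1$, backtracking also terminates at every iterate, because the derivative of the residual with respect to $\alpha$ at $0$ is $-F(x^{(k)})$. The iterates are positive and decreasing, so their limit is not the solution $-1$.

**Example 2.** Condition (5) alone gives no rate. Take any sequence $q_k\to0$ with $0<q_k\le1/4$, and put $t_0=1$ and $t_{k+1}=q_kt_k$. Let $\chi$ be smooth, supported in $(1/2,3/2)$ and equal to $1$ near $1$. Define

$$F(x)=x-\sum_kt_{k+1}\chi(x/t_k).$$

The summands have disjoint supports and derivatives of size $O(q_k)$. Thus $F$ is continuously differentiable, with $F(0)=0$ and $F'(0)=1$. Near $t_k$ it equals $x-t_{k+1}$. Algorithm 1 with $\eta_k=0$ and $x^{(0)}=1$ takes Newton steps and produces $x^{(k)}=t_k$, so its error ratios are the prescribed $q_k$.

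On the other hand, delta-convexity does not imply a remainder of order $1+\rho$. Near $0$, the function $x+|x|/\log(1/|x|)$ is convex, and its remainder in (5) has modulus $|x|/\log^2(1/|x|)$.

**Example 3.** Lemma 4 also applies to Newton iterations that need no safeguard. Consider the Bellman equation $v=Tv$ of a discounted decision process with $n$ states:

$$T_i(v)=\max_{a\in A_i}\{c_i(a)+\gamma P_i(a)^Tv\},\qquad0<\gamma<1.$$

The action sets $A_i$ are compact, the data are continuous, and each $P_i(a)$ is a probability vector. Suppose that each state has at most $b\ge2$ possible successors over all its actions. Then the subgradients of $T_i$ lie in a scaled probability simplex of dimension at most $b-1$, so $g=\sum_iT_i$ has type $(b-1,n)$.

Policy iteration chooses maximizing actions at $v^{(k)}$, with reward vector $c$ and transition matrix $P$, and solves $(I-\gamma P)v^{(k+1)}=c$. Start from the value of a policy, and put $e_k=\|v^{(k)}-v^*\|_\infty$. It is classical that $e_{k+1}\le\gamma e_k$ [20]. The $i$th component of $(I-\gamma P)(v^*-v^{(k+1)})$ is

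$$T_i(v^*)-T_i(v^{(k)})-\gamma P_i^T(v^*-v^{(k)})\in\big[0,D_{T_i}(v^{(k)})\big].$$

Hence $e_{k+1}\le D_g(v^{(k)})/(1-\gamma)$. Apply Lemma 4 with $r_k=\sqrt n\,e_k$ and $\mu=\gamma$, for as long as $e_k>0$. The power mean inequality then gives

$$e_k\le\Big(\frac{200\,n^{3/2}}{(1-\gamma)^2\,k^{2/b}}\Big)^ke_0,\qquad k\ge1.$$

This quantifies the superlinear convergence proved by Bokanowski et al. [21]. Unlike the finite termination bound of Ye [22], it does not depend on the number of actions.

## 5. Conclusions

For delta-convex equations satisfying Assumption 2, the safeguarded inexact exponential method with $\eta_k\le(k+1)^{-2/(d+1)}$ converges from every starting point at the rate $(Ck^{-2/(d+1)})^k$. No deterministic method has a better exponent, and the method attains the optimal leading constant in the number of evaluations. The original method shares this rate when it accumulates at a BD-regular solution without zero coordinates near which $F$ is delta-convex.

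The estimate (14) is informative only for $k>C^{(d+1)/2}$, so it is most useful when $d$ is small. The constants in the upper and lower bounds differ by a factor that grows with $d$, and we have not determined their exact values.
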